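# A Short Proof of the Asymptotic Generalization Bound of Fisher's Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher's linear discriminant analysis (FLDA) loses discrimination power when the dimension $D$ is comparable to the sample size $N$. Bian and Tao bounded this loss for homoscedastic Gaussian classes as $D/N\to\gamma\in[0,1)$, using random matrix theory. We give a short, self-contained proof that needs no information about the spectrum of a random matrix. The FLDA subspace contains a vector whose squared length is chi-square with fewer than $N$ degrees of freedom, of which $N-D$ belong to its component along a chosen contrast of the sample means. One orthogonality relation establishes this, and a law of large numbers finishes the proof. The same argument improves the bound: a population eigenvalue $\lambda$ retains at least the fraction $(1-\gamma)\lambda/(\lambda+\gamma)$ of its power, even when the number of classes grows. For a fixed number of classes, this fraction is the exact limit.

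## I. Introduction

FLDA [1], [2] reduces dimension by keeping the directions in which the class means are most spread out, relative to the variation inside the classes. These directions are learned from data, so they separate new examples less well than the population directions do.

Bian and Tao [3] quantified the loss when $D/N\to\gamma\in[0,1)$. They showed that, almost surely in the limit, a component of population discrimination power $\lambda$ retains at least the fraction $\varrho(\lambda,\gamma)^2$ of that power, where

$$
\varrho(\lambda,\gamma)=\max\Big\{\cos\Big(\arccos\sqrt{\tfrac{\lambda}{\lambda+\gamma}}+\arccos\sqrt{1-\gamma}\Big),\,0\Big\}. \tag{1}
$$

Their argument has two costs:

1. It reaches the factor $1-\gamma$ through the whole spectrum of the sample covariance. This takes the Marčenko–Pastur law, limits of extreme singular values, Haar-distributed eigenvectors, concentration of quadratic forms, a truncation, and two explicit integrals.
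2. It combines the errors in the means and in the covariance by a triangle inequality for angles, which is not tight.

### A. The Contribution of this Paper

We remove both costs by reading the sample discriminant subspace as the solution set of a least-squares problem. The proof has three lemmas. The first is linear algebra, and the second is the usual analysis-of-variance change of basis. The third replaces all the spectral analysis by one inner product with a residual vector. The factor $1-\gamma$ then appears as a count of degrees of freedom, $(N-D)/N$.

The proof covers the full statement of [3, Theorem 1]: any number of classes, each component separately, every $\gamma\in[0,1)$, and an almost sure conclusion. With no extra step, it gives the optimal constant and allows unequal class sizes and a growing number of classes.

### B. Tools

Besides the rotation invariance of the standard Gaussian law, we use two textbook facts. The first is the uniqueness theorem for characteristic functions, in the form of Cramér and Wold [4].

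**Proposition 1.** *Two random vectors $a,a'$ in a Euclidean space have the same law if $u^Ta$ and $u^Ta'$ have the same law for every unit vector $u$.*

The second is a law of large numbers.

**Proposition 2.** *For each $N$, let $\xi_N$ be centered normal with variance at most $1$, or a mixture of such variables, and let $q_N\sim\chi^2_{k_N}$ with $k_N\le N$. Whatever their joint law,*

$$
\xi_N/\sqrt N\to0\quad\text{and}\quad (q_N-k_N)/N\to0\qquad\text{a.s.}
$$

Indeed, $\mathbb E\xi_N^4\le3$ and $\mathbb E(q_N-k_N)^4=12k_N(k_N+4)\le60N^2$. The fourth powers of both displayed sequences therefore have summable expectations, and so are summable almost surely.

### C. Notations

We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_D$ for the coordinate vectors. For a subspace $K$, its orthogonal complement is $K^\perp$ and its image under a matrix $G$ is $GK$. A vector or matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. Inside a subspace, the entries are taken in any orthonormal basis. The standard normal distribution function is $\Phi$.

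## II. Main Result

### A. Bounding Generalization Discrimination Power

Consider $c+1$ classes $\mathcal N(\mu_j,\Sigma)$ in $\mathbb R^D$, with $\Sigma$ positive definite. The training set has $N$ independent examples, $n_j\ge1$ of them from class $j$, and $c\le D<N$. Put $\pi_j=n_j/N$; the setting of [3] is $\pi_j=1/(c+1)$. The between-class scatter is

$$
S=\sum_j\pi_j(\mu_j-\mu)(\mu_j-\mu)^T,\qquad \mu=\sum_j\pi_j\mu_j .
$$

Let $\lambda_1,\dots,\lambda_c\ge0$ be the $c$ largest eigenvalues of $\Sigma^{-1}S$; the others vanish. Let $w_1,\dots,w_c$ be corresponding $\Sigma$-orthonormal eigenvectors. The discrimination power of a $D\times c$ matrix $W$ of rank $c$ is

$$
\Delta(\Sigma,S|W)=\operatorname{Tr}\big((W^T\Sigma W)^{-1}W^TSW\big),
$$

which equals $\sum_i\lambda_i$ for $W=[w_1,\dots,w_c]$.

Define $\widehat S$ like $S$, using the sample means $\widehat\mu_j$. Let $\widehat\Sigma$ be the pooled within-class covariance with divisor $N$. FLDA returns a matrix $\widehat W$ of $c$ independent eigenvectors of $(\widehat\Sigma+\widehat S)^{-1}\widehat S$ with nonzero eigenvalues. These are the leading eigenvectors of $\widehat\Sigma^{-1}\widehat S$ whenever $\widehat\Sigma$ is invertible, which holds almost surely once $N>D+c$. Set

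$$
\delta_i=w_i^T\Sigma\widehat W(\widehat W^T\Sigma\widehat W)^{-1}\widehat W^T\Sigma w_i. \tag{2}
$$

These are the coefficients $\delta_i$ of [3], written in the original coordinates.

**Theorem 1.** *We have $\Delta(\Sigma,S|\widehat W)=\sum_{i=1}^c\delta_i\lambda_i$ and $0\le\delta_i\le1$. Let $N\to\infty$ with $D/N\to\gamma\in[0,1)$, keeping $i$ and $\lambda_i>0$ fixed. Then, almost surely,*

$$
\liminf\delta_i\ \ge\ \frac{(1-\gamma)\lambda_i}{\lambda_i+\gamma}\ \ge\ \varrho(\lambda_i,\gamma)^2. \tag{3}
$$

Multiplying (3) by $\lambda_i$ gives [3, Theorem 1], whose inequality is trivial when $\lambda_i=0$. All other parameters, including $c$ and $\Sigma$, may vary with $N$. The training sets for different $N$ may be dependent in any way.

The constant in the middle of (3) cannot be increased.

**Corollary 1.** *If, in addition, $c$ and $\lambda_1,\dots,\lambda_c$ are fixed, then $\delta_i\to(1-\gamma)\lambda_i/(\lambda_i+\gamma)$ almost surely for every $i$ with $\lambda_i>0$.*

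### B. Bounding Generalization Error of Binary Classification

Take two equally likely classes with $n_1=n_2$. Then $\widehat W$ is a single vector $\widehat w$, oriented as in [3] so that $\widehat w^T(\mu_1-\mu_2)\ge0$. A new example $x$ is assigned to the first class when $\widehat w^Tx>\widehat w^T(\widehat\mu_1+\widehat\mu_2)/2$. Let $P$ be the probability of error given the training set.

**Corollary 2.** *If $\lambda_1>0$ is fixed and $D/N\to\gamma\in[0,1)$, then almost surely*

$$
P\to\Phi\Big(-\lambda_1\sqrt{\tfrac{1-\gamma}{\lambda_1+\gamma}}\Big)\le\Phi\big(-\varrho(\lambda_1,\gamma)\sqrt{\lambda_1}\big).
$$

This contains [3, Corollary 1].

### C. Related Work

The only earlier proof of the multi-class theorem that we know is that of Bian and Tao. We keep two of their ideas: simultaneous diagonalization of $\Sigma$ and $S$, and the choice of one contrast of the sample means for each population direction. None of their lemmas is assumed.

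For two classes, sharp results are much older. The limit in Corollary 2 goes back to Deev [5] and Raudys; see the survey [6]. Wang and Jiang [7, Theorem 2.3] prove it, with convergence in probability, from properties of the Wishart distribution. Bodnar, Mazur, Ngailo and Parolya [8, Theorem 1] give an exact representation of the two-class discriminant vector. It contains the case $c=1$ of (7) below, and its proof invokes four earlier results on Wishart and inverse Wishart matrices.

The *statement* of Lemma 3 is also classical. It is the multivariate Student law of regression coefficients under a Gaussian design [9]. Its complex version underlies the Reed–Mallett–Brennan law for adaptive filters [10]; the survey [11] derives that law by block inversion and a cited Student distribution. One could therefore shorten [3] by importing these results, but the work would then lie in Wishart theory.

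Here that work is done in a few lines, without a Wishart density, a block inverse, or an inverse Wishart moment. We combine Proposition 1 with the residual formula for a single regression coefficient, due to Frisch and Waugh [12]. The same residual appears in the textbook computation of a diagonal entry of an inverse Wishart matrix. Our contribution is the resulting proof of Theorem 1. In particular, regressing on the complement of the whole range of $\widehat S$ makes $c$ cancel, so that many classes are no harder than two.

## III. Proof of Main Result

Extend $w_1,\dots,w_c$ to a $\Sigma$-orthonormal eigenbasis of $\Sigma^{-1}S$, and let $X$ have this basis as its columns. Replace every example $x$ by $X^T(x-\mu)$. This turns $\widehat W$ into $X^{-1}\widehat W$ and changes neither $\Delta$ nor $\delta_i$. From now on we may therefore assume

$$
\mu=0,\qquad\Sigma=I,\qquad S=\operatorname{diag}(\lambda_1,\dots,\lambda_c,0,\dots,0),\qquad w_i=e_i. \tag{4}
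$$

The three lemmas below are proved in Section V.

### A. On $\Delta(\Sigma,S|\widehat W)$

Let $R$ be the range of $\widehat S$. The first lemma reduces the theorem to finding one good vector.

**Lemma 1.** *The columns of $\widehat W$ span $L=\{w:\widehat\Sigma w\in R\}$. Moreover, $\Delta(\Sigma,S|\widehat W)=\sum_i\delta_i\lambda_i$, and*

$$
\frac{(e_i^Tw)^2}{\|w\|^2}\le\delta_i\le1\qquad\text{for every nonzero }w\in L.
$$

### B. Properties of $\widehat\Sigma$ and $\widehat S$

**Lemma 2.** *We can write $N\widehat\Sigma=G^TG$ and $N\widehat S=YY^T$, where $Y$ has columns*

$$
y_i=\sqrt{N\lambda_i}\,e_i+g_i,\qquad i=1,\dots,c,
$$

*and $G\in\mathbb R^{(N-c-1)\times D}$ and $g_1,\dots,g_c\in\mathbb R^D$ are independent and standard Gaussian.*

In particular, $Y$ has rank $c$ and $[Y,G^T]$ has rank $D$ almost surely. Thus $\widehat W$ is well defined, and $y_1,\dots,y_c$ form a basis of $R$.

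### C. Properties of a Least-Squares Solution

By Lemma 2, the condition $w\in L$ says that $Gw\perp GR^\perp$. These are the normal equations of a least-squares problem, whose solution has a simple law.

**Lemma 3.** *Let $G\in\mathbb R^{m\times D}$ be standard Gaussian. Fix a subspace $K\subset\mathbb R^D$ of dimension $p\le m$ and a unit vector $v\perp K$. Almost surely, exactly one $b\in K$ satisfies*

$$
G(v+b)\perp GK. \tag{5}
$$

*It has the law of $z/s$, where $z$ is standard Gaussian in $K$, and $s>0$ is independent of $z$ with $s^2\sim\chi^2_{m-p+1}$.*

### D. Proof of Theorem 1

The first sentence of the theorem follows from Lemma 1. All limits below are almost sure and come from Proposition 2.

Put $v=y_i/\|y_i\|\in R$. We have $e_i^Ty_i/\sqrt N\to\sqrt{\lambda_i}$ and

$$
\frac{\|y_i\|^2}N=\lambda_i+2\sqrt{\lambda_i}\,\frac{e_i^Tg_i}{\sqrt N}+\frac{\|g_i\|^2}N\to\lambda_i+\gamma,
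\qquad\text{so}\qquad e_i^Tv\to\sqrt{\frac{\lambda_i}{\lambda_i+\gamma}}. \tag{6}
$$

Condition on $Y$ and apply Lemma 3 with $K=R^\perp$. Then $v+b\in L$, and

$$
m-p+1=(N-c-1)-(D-c)+1=N-D .
$$

We may assume that $b=z/s$, by enlarging the probability space and drawing $(z,s)$ from its conditional law given $Y$ and the value of the ratio. Since $z\perp v$, we obtain

$$
w=sv+z\in L,\qquad s^2\sim\chi^2_{N-D},\qquad\|w\|^2=s^2+\|z\|^2\sim\chi^2_{N-c}. \tag{7}
$$

Hence $s^2/N\to1-\gamma$ and $\limsup\|w\|^2/N\le1$. Given $Y$, the variable $e_i^Tz$ is centered normal with variance at most $1$, so $e_i^Tz/\sqrt N\to0$. Lemma 1 and (6) now give

$$
\liminf\delta_i\ \ge\ \liminf\frac{(s\,e_i^Tv+e_i^Tz)^2}{\|w\|^2}\ \ge\ (1-\gamma)\,\frac{\lambda_i}{\lambda_i+\gamma}. \tag{8}
$$

The right side is $(\cos\alpha\cos\beta)^2$, where $\alpha,\beta\in[0,\pi/2]$ are the two angles in (1). Since $\cos\alpha\cos\beta\ge\max\{\cos(\alpha+\beta),0\}$, this proves (3). ∎

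## IV. Evaluation of the Bounds

Expanding the cosine in (1) gives

$$
\varrho(\lambda,\gamma)=\frac{\max\{\sqrt{(1-\gamma)\lambda}-\gamma,\,0\}}{\sqrt{\lambda+\gamma}} .
$$

The earlier bound thus vanishes for $\lambda\le\gamma^2/(1-\gamma)$, whereas the true limit is positive for every $\lambda>0$. The table evaluates both formulas at $\gamma=1/2$, the ratio used in the experiments of [3].

| $\lambda$ | $1/2$ | $2$ | $8$ | $32$ |
|---|---|---|---|---|
| Bound $\varrho^2$ of [3] | 0 | 0.100 | 0.265 | 0.377 |
| Limit in Corollary 1 | 0.250 | 0.400 | 0.471 | 0.492 |

The gap comes from the term $e_i^Tz$ in (8). Adding angles amounts to giving this term its worst possible value, $-\|z\|\sqrt{1-(e_i^Tv)^2}$, which is of order $\sqrt N$. Its actual variance is at most $1$.

## V. Proofs of Lemmas and Corollaries

### A. Proof of Lemma 1

Let $T=\widehat\Sigma+\widehat S$. The matrix $T^{-1}\widehat S$ is similar to a symmetric matrix, so its eigenvectors with nonzero eigenvalues span its range $T^{-1}R$. This range equals $L$, because $\widehat Sw\in R$ for every $w$.

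Let $\Pi=\widehat W(\widehat W^T\widehat W)^{-1}\widehat W^T$ be the orthogonal projector onto $L$. By (2) and (4),

$$
\delta_i=e_i^T\Pi e_i=\|\Pi e_i\|^2\le1,\qquad \Delta(\Sigma,S|\widehat W)=\operatorname{Tr}(\Pi S)=\sum_i\delta_i\lambda_i .
$$

For $w\in L$ we have $e_i^Tw=(\Pi e_i)^Tw$, and Cauchy–Schwarz gives the lower bound. ∎

### B. Proof of Lemma 2

Write the $D\times N$ data matrix as $M+Z$, with $M$ its mean and $Z$ standard Gaussian. Consider two orthogonal subspaces of $\mathbb R^N$:

- $\mathcal U$, of dimension $c$, consists of the vectors that are constant on each class and have total sum zero.
- $\mathcal V$, of dimension $N-c-1$, consists of the vectors that sum to zero on each class.

Projecting the rows of the data onto $\mathcal U$ replaces an example $x$ of class $j$ by $\widehat\mu_j-\widehat\mu$, where $\widehat\mu$ is the overall sample mean. Projecting onto $\mathcal V$ replaces it by $x-\widehat\mu_j$. So if the columns of $U$ and $V$ are orthonormal bases of these spaces, then $Y=(M+Z)U$ and $G^T=(M+Z)V$ satisfy $N\widehat S=YY^T$ and $N\widehat\Sigma=G^TG$.

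By (4), the rows of $M$ lie in $\mathcal U$, and they are orthogonal because $MM^T=NS$ is diagonal. Choose $U$ so that, for $i\le c$, row $i$ of $M$ is $\sqrt{N\lambda_i}$ times the transpose of column $i$ of $U$. The other rows of $M$ vanish. Then $MU$ has columns $\sqrt{N\lambda_i}\,e_i$ and $MV=0$. Finally, $Z[U,V]$ is standard Gaussian by rotation invariance. ∎

### C. Proof of Lemma 3

The case $p=0$ is trivial. Otherwise, $G$ is almost surely injective on $K$, since $p\le m$. Condition (5) says that $-Gb$ is the orthogonal projection of $Gv$ onto $GK$, so it determines $b$.

Fix a unit vector $u\in K$ and put $K'=K\cap u^\perp$. Let $r$ be the component of $Gu$ orthogonal to $GK'$. Since $r\in GK$ and $b-(u^Tb)u\in K'$, condition (5) gives

$$
0=r^TG(v+b)=r^TGv+(u^Tb)\,\|r\|^2. \tag{9}
$$

As $v$, $u$ and $K'$ are mutually orthogonal, $Gv$, $Gu$ and the restriction of $G$ to $K'$ are independent. Given that restriction, $r$ is a standard Gaussian vector in $(GK')^\perp$, so $\|r\|^2\sim\chi^2_{m-p+1}$. Given $r$, equation (9) shows that $u^Tb\sim\mathcal N(0,\|r\|^{-2})$.

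Thus $u^Tb$ has the law of $u^Tz/s$. Since $u$ was arbitrary, Proposition 1 applies. ∎

### D. Proof of Corollary 1

For $\gamma=0$, combine (3) with $\delta_i\le1$. Suppose $\gamma>0$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_c)$.

With $K=R^\perp$, condition (5) defines a linear map $v\mapsto b(v)$ from $R$ to $R^\perp$. The $c$ vectors $(y_j+b(y_j))/\sqrt N$ are linearly independent and lie in $L$, so they form a basis of $L$. Let $H$ have them as its columns.

Fix a unit vector $a\in\mathbb R^c$ and put $y=Ya$ and $v=y/\|y\|$. The vector $y$ is $\sqrt N\sum_ja_j\sqrt{\lambda_j}\,e_j$ plus a standard Gaussian vector. The arguments for (6) and (7), now with $c$ fixed, give almost surely

$$
\frac{e_i^Ty}{\sqrt N}\to\sqrt{\lambda_i}\,a_i,\qquad
\frac{\|y\|^2}N\to a^T(\Lambda+\gamma I)a,
$$

$$
e_i^Tb(v)=\frac{e_i^Tz}{s}\to0,\qquad
\|v+b(v)\|^2=\frac{\|w\|^2}{s^2}\to\frac1{1-\gamma}.
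$$

Since $Ha=\|y\|(v+b(v))/\sqrt N$, it follows that

$$
e_i^THa\to\sqrt{\lambda_i}\,a_i,\qquad a^TH^THa\to\frac{a^T(\Lambda+\gamma I)a}{1-\gamma}.
$$

By polarization, finitely many choices of $a$ determine every entry of $e_i^TH$ and $H^TH$. Therefore

$$
\delta_i=e_i^TH(H^TH)^{-1}H^Te_i\to\frac{(1-\gamma)\lambda_i}{\lambda_i+\gamma}\qquad\text{a.s.}\qquad∎
$$

### E. Proof of Corollary 2

Under (4), the class means are $\pm\sqrt{\lambda_1}\,e_1$. Normalize $\|\widehat w\|=1$, so that $\widehat w^T\mu_1=-\widehat w^T\mu_2=\sqrt{\delta_1\lambda_1}$. The decision threshold is $\tau=\widehat w^T\widehat\mu$, and

$$
P=\tfrac12\Phi\big(\tau-\sqrt{\delta_1\lambda_1}\big)+\tfrac12\Phi\big(-\tau-\sqrt{\delta_1\lambda_1}\big).
$$

In the notation of Section V-B, $\widehat\mu=Z\mathbf 1/N$, where the all-ones vector $\mathbf 1$ is orthogonal to $\mathcal U$ and $\mathcal V$. Hence $\widehat\mu$ is independent of $(Y,G)$, and so of $\widehat w$. It follows that $\sqrt N\tau\sim\mathcal N(0,1)$, and $\tau\to0$ almost surely by Proposition 2. Corollary 1 now gives the limit of $P$, and (3) gives the inequality. ∎

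## VI. Conclusion

The generalization bound of Bian and Tao follows from the orthogonality relation (9) and a law of large numbers. Estimating the means costs a factor $\lambda_i/(\lambda_i+\gamma)$, the share of signal in a noisy contrast. Estimating the covariance costs a factor $1-\gamma$, the share of degrees of freedom left after a regression. Their product bounds the retained fraction of discrimination power from below for any number of classes, and is its exact limit when that number is fixed.
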